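# Finite Sample Optimality of Multivariate Signed Rank Estimators for Spherical Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider i.i.d. errors with an unknown spherically symmetric, log-concave density in dimension $p\ge2$. We construct a signed rank estimator of location, with scores chosen from the data, whose mean squared error is within a universal factor of the minimax risk for known density. The factor does not depend on the sample size $n$, the dimension or the density, which may have infinite Fisher information. The minimax risk is identified up to constants: it is the Cramér–Rao bound, computed after averaging the optimal scores over the $p$ largest ranks. The same estimator has error quantiles of optimal order at all levels $1-\delta$ with $e^{-cn}\le\delta\le1/4$. At these levels we also obtain confidence balls that are valid for all spherically symmetric densities, and whose radius has optimal order for the log-concave ones.

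*Key words and phrases.* Adaptive estimation, distribution free confidence sets, Fisher information, log-concavity, minimax risk, signed ranks, spherical symmetry.

## 1 Introduction

Let $X_i=\mu+e_i$, $i=1,\dots,n$, be independent observations in $\mathbb R^p$ whose errors have a spherically symmetric density $f(x)=k(\|x\|)$. For $\theta\in\mathbb R^p$, let $d_{[1]}(\theta)\ge\dots\ge d_{[n]}(\theta)$ be the ordered distances $\|X_i-\theta\|$. Given scores $b_1\ge\dots\ge b_n\ge0$, Hössjer and Croux (1995) estimate $\mu$ by minimizing the convex function

$$D_b(\theta)=\sum_{i=1}^n b_i\,d_{[i]}(\theta)=\max_\pi\sum_{i=1}^n b_{\pi(i)}\|X_i-\theta\|, \tag{1.1}$$

where $\pi$ runs over permutations. Their score $a_n(i)$ is our $b_{n+1-i}$. They prove that the asymptotic efficiency is 1 when the scores are generated by $-k'/k$. These scores have the required monotonicity exactly when $f$ is log-concave.

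That result needs $f$ to be known and to have finite Fisher information, and it lets $n\to\infty$ with $p$ and $f$ fixed. We remove all three restrictions, at the cost of a constant factor. We construct one estimator $\hat\mu$ of the form (1.1), with data-dependent scores, such that

$$E\|\hat\mu-\mu\|^2\ \asymp\ \inf_T\sup_\mu E\|T-\mu\|^2\ \asymp\ \frac{p}{n\,I(p/n)} \tag{1.2}$$

for all $n\ge1$, all $p\ge2$ and all spherically symmetric log-concave $f$. The infimum is over estimators that may depend on $f$, and $\asymp$ denotes equality up to universal factors. The quantity $I(\varepsilon)$ is the Fisher information obtained when the score is replaced by its mean on the outermost fraction $\varepsilon$ of the distribution, see (3.2).

Asymptotically adaptive estimation of a centre of symmetry is classical. We refer to van Eeden (1970) and Laha (2021) for univariate log-concave errors, and to Bickel (1982) for elliptical ones. Hallin and Paindaveine (2002) developed the asymptotic optimality theory of multivariate signed rank tests. These results keep the density and the dimension fixed.

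The finite sample theory of adaptation has mainly been univariate. Kao, Xu and Zhang (2024) adapt to the boundary behaviour of the density up to logarithmic factors. Compton and Valiant (2025) attain the two-point testing rate for symmetric log-concave densities, also up to logarithms. They show that this is impossible over all symmetric unimodal densities. For a known multivariate density, Gupta, Lee and Price (2023) bound the error in terms of a smoothed Fisher information.

The closest work is Wang and Gao (2026), who attain the known-density rate in a univariate model by combining mid-summaries at dyadic ranks. We take from them the idea of giving data-dependent weights to dyadic groups of extreme observations. In higher dimensions there are no mid-summaries, and two-point testing no longer determines the risk. For the uniform distribution on a ball and $n\ge p$, the optimal error is of order $p$ times the two-point rate. To our knowledge, neither relation in (1.2) was known with constants independent of $f$ and $p$.

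Section 2 defines the estimator and gives an error bound that holds for all spherically symmetric densities. Section 3 contains the optimality results. Examples and limitations are discussed in Section 4, and the proofs are collected in the Appendix. Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 2 Scores chosen from the data

In this section we only assume the following.

(i) $p\ge2$ and $X_i=\mu+e_i$, where the $e_i$ are independent and have spherically symmetric densities, not necessarily equal.

Let $r_1>\dots>r_n$ be the ordered values of $\|e_i\|$. For $m=1,2,4,\dots$ with $2m\le n$, let $A_m$ be the function (1.1) with scores

$$b^m_i=\min\{1,(2-i/m)_+\}.$$

Let $A_*(\theta)=\sum_i\|X_i-\theta\|$ be the function with sign scores. For $8m\le n$, put

$$\hat v_m=\frac{3\min A_{2m}-2\min A_m-\min A_{4m}}{3m}. \tag{2.1}$$

This statistic estimates the width of a shell containing about $m$ of the outer observations. Let $\hat s$ be a median of the distances $\|X_i-X_j\|$, $i<j$.

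Let $K$ be a large universal constant, fixed in the proof of Theorem 2.1. Define

$$\mathcal L=\{2^jp:\ j\ge0,\ 2^j\le n/K\},\qquad \mathcal M_L=\{m=2^j:\ KL\le m\le n/8\}.$$

For $L\in\mathcal L$, let $\hat\mu_L$ minimize

$$S_L(\theta)=\frac p{\hat s}A_*(\theta)+\sum_{m\in\mathcal M_L}\frac{A_m(\theta)}{\hat v_m}, \tag{2.2}$$

and put

$$\hat W_L=\frac{np^2}{\hat s^2}+\sum_{m\in\mathcal M_L}\frac m{\hat v_m^2},\qquad \hat t_L=\Big(\frac{KpL}{\hat W_L}\Big)^{1/2}. \tag{2.3}$$

Terms with $\hat v_m\le0$ are omitted from both sums. Note that $S_L$ has the form (1.1), and that $\hat t_L$ increases with $L$.

We select $L$ by the method of Lepski (1990), used in a similar way by Devroye et al. (2016). Let $\hat L$ be the smallest $L\in\mathcal L$ such that $\|\hat\mu_L-\hat\mu_{L'}\|\le\hat t_L+\hat t_{L'}$ for all $L'\ge L$ in $\mathcal L$, and set

$$\hat\mu=\hat\mu_{\hat L}. \tag{2.4}$$

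If $n<K$, let $\hat\mu$ be the spatial median, taken to be the midpoint when $n=2$. The estimator is location, scale and orthogonally equivariant. It is obtained from $O(\log n)$ convex minimizations in $p$ variables.

**Theorem 2.1** *Suppose (i) holds, $n\ge K$ and $L\in\mathcal L$. Conditionally on the radii $\|e_i\|$, with probability at least $1-8e^{-L}-e^{-cn}$,*

$$\|\hat\mu_L-\mu\|\le\hat t_L,\qquad\|\hat\mu-\mu\|\le3\hat t_L, \tag{2.5}$$

*and*

$$4\hat W_L\ \ge\ \frac{np^2}{r_{\lceil n/4\rceil}^2}+\sum_{m\in\mathcal M_L}\frac m{(r_m-r_{8m})^2}. \tag{2.6}$$

No moment or shape condition is needed here. The contributions of the shells add up in (2.6). This matters, because the information may be spread evenly over about $\log(n/p)$ shells.

## 3 Finite sample optimality

We now strengthen (i).

(ii) $p\ge2$, and the $e_i$ are i.i.d. with density $f(x)=e^{-\rho(\|x\|)}$, where $\rho:[0,\infty)\to(-\infty,\infty]$ is convex and non-decreasing.

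These are all the spherically symmetric log-concave densities. Let $G$ and $g$ be the distribution function and density of $\|e_1\|$. Define $q_u$ by $G(q_u)=1-u$, with $q_1=0$. For $0<u\le1$, put

$$\bar h(u)=\frac1u\Big\{g(q_u)+(p-1)\int_{q_u}^\infty\frac{g(r)}r\,dr\Big\}. \tag{3.1}$$

Integration by parts shows that $\bar h(u)$ is the mean of the optimal score $\rho'$ over $\{r>q_u\}$. A jump of $f$ at the boundary of its support counts as part of the score. Define

$$I(\varepsilon)=\frac1p\Big\{\int_0^{q_\varepsilon}\rho'(r)^2g(r)\,dr+\varepsilon\bar h(\varepsilon)^2\Big\},\qquad R(\varepsilon)=\Big(\frac{\varepsilon}{I(\varepsilon)}\Big)^{1/2}, \tag{3.2}$$

with $I(\varepsilon)=I(1)$ for $\varepsilon>1$. As $\varepsilon$ decreases from 1 to 0, $I(\varepsilon)$ increases from the efficacy of the sign scores to the Fisher information, which may be infinite.

**Theorem 3.1** *Suppose (ii) holds. For every $n\ge1$,*

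$$E\|\hat\mu-\mu\|^2\le CR(p/n)^2 .$$

*If $e^{-cn}\le\delta\le1/4$ and $\varepsilon_\delta=\{p+\log(1/\delta)\}/n$, then*

$$P\{\|\hat\mu-\mu\|>CR(\varepsilon_\delta)\}\le\delta .$$

**Theorem 3.2** *Suppose (ii) holds, and let $T$ be any estimator, possibly depending on $f$. For every $n\ge1$,*

$$\sup_\mu E\|T-\mu\|^2\ge cR(p/n)^2 .$$

*If $e^{-n}\le\delta\le1/4$, then*

$$\sup_\mu P\{\|T-\mu\|\ge cR(\varepsilon_\delta)\}>\delta .$$

Together these theorems give (1.2). The estimator $\hat\mu$ does not depend on $\delta$. Adaptation is also possible for confidence sets, even when coverage is required over the much larger model (i).

**Corollary 3.3** *Let $e^{-cn}\le\delta\le1/4$, and let $L$ be the smallest element of $\mathcal L$ that is at least $p+\log(1/\delta)+3$. Under (i), the ball with centre $\hat\mu_L$ and radius $\hat t_L$ covers $\mu$ with probability at least $1-\delta$. Under (ii), its radius is at most $CR(\varepsilon_\delta)$ with probability at least $1-\delta$.*

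*Conversely, fix $f$ as in (ii). Any confidence ball with coverage $1-\delta/2$ for this $f$ and all $\mu$ has, for some $\mu$, radius at least $cR(\varepsilon_\delta)$ with probability greater than $\delta/2$.*

## 4 Examples and limitations

Table 1 evaluates (1.2) for some error densities.

**Table 1:** Order of the minimax risk, with $\gamma=\min(p/n,1)$. In the last three rows the constants may depend on $a$.

| Error density | $I(\varepsilon)$, $\varepsilon\le1$ | Mean squared error |
|---|---|---|
| standard normal | $1$ | $p/n$ |
| uniform on the unit ball | $p/\varepsilon$ | $\gamma/n$ |
| $\propto(1-\lVert x\rVert^2)_+^a$, $0<a<1$ | $p\,\varepsilon^{-(1-a)/(1+a)}$ | $\gamma^{(1-a)/(1+a)}/n$ |
| the same, $a=1$ | $p\log(e/\varepsilon)$ | $1/\{n\log(e/\gamma)\}$ |
| the same, $a>1$ | $p$ | $1/n$ |

For the normal density, $1/4\le I(1)\le I(\varepsilon)\le1$. For the uniform density, $\bar h(u)=p/u$. In the other cases $1-\|e_1\|^2$ is $\mathrm{Beta}(a+1,p/2)$, so $\bar h(u)$ has order $pu^{-1/(1+a)}$, and Lemma A.4(c) gives the entries.

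Thus a sharp boundary improves the order of the risk precisely when $n/p$ is large. For the uniform density and $n\ge p$, the optimal error has order $\sqrt p/n$. A small shift $\theta$ moves a mass of order $\sqrt p\|\theta\|$ outside the ball, so two given locations can already be distinguished at distances of order $1/(n\sqrt p)$.

The next result shows that, for equivariant estimators, spherical symmetry cannot be weakened to central symmetry in the first relation of (1.2).

**Proposition 4.1** *Let the errors be i.i.d. uniform on $[-1,1]^p$, with $p\ge8n^2$. Every location and orthogonally equivariant estimator has mean squared error at least $p/(12n)$. The coordinatewise midrange has mean squared error $2p/\{(n+1)(n+2)\}$.*

Our results concern the order of the risk. The constants, including $K$, are large and have not been optimized, and we do not claim asymptotic efficiency 1. The scores may concentrate on a small fraction of the ranks, so we do not claim a high breakdown point either. Elliptical errors with unknown scatter matrix are not covered.

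## A Appendix

Until the end of the proof of Theorem 2.1 we take $\mu=0$ and condition on the radii. After relabelling, $X_i=r_iU_i$ with $U_i$ i.i.d. uniform on the unit sphere. In this part, $c$ and $C$ do not depend on $K$. Put

$$T_m=\sum_ib^m_iU_i,\qquad T_*=\sum_iU_i,\qquad z_i=r_i-\theta\cdot U_i,\qquad\tau=\|\theta\|/\sqrt p .$$

Note that $z_i\le\|X_i-\theta\|$.

**Lemma A.1** *For fixed $b\in\mathbb R^n$ and $x\ge p$, we have $P\{\|\sum_ib_iU_i\|>5\|b\|\sqrt{x/p}\}\le e^{-x}$.*

**Proof.** We have $Ee^{t\cdot U_i}\le e^{\|t\|^2/(2p)}$. The sphere has a $1/2$-net with at most $5^p$ points, and the norm of a vector is at most twice its largest inner product with the net. Chernoff's bound gives the probability bound $5^pe^{-3x}\le e^{-x}$. $\square$

The next lemma extracts curvature from exchanges of nearby ranks. Its probabilistic step is a small-ball argument in the manner of Mendelson (2015). Put $w_m=r_{5m/4}-r_{7m/4}$.

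**Lemma A.2** *Let $m$ be a power of two with $Cp\le m\le n/2$. With probability at least $1-e^{-cm}$, for all $\theta$ and all $w\ge w_m$,*

$$A_m(\theta)-A_m(0)+\theta\cdot T_m\ge cm\min(\tau^2/w,\tau)-w/m. \tag{A.1}$$

**Proof.** Let $B=\{i:5m/4<i\le7m/4\}$. On $B$ the scores decrease in steps of $1/m$. In (1.1), replace the distances by the $z_i$, and use the permutation that sorts only the $z_i$ with $i\in B$. This bounds the left side of (A.1) from below by

$$\frac1m\sum_{i<j,\ i,j\in B}(z_j-z_i)_+. \tag{A.2}$$

Fix a lag $1\le l\le m/4$. There are at least $m/4$ pairs $(i,i+l)$ in $B$, and their gaps $r_i-r_{i+l}$ sum to at most $lw_m$. Hence at least $m/8$ of them have gap at most $8lw_m/m$. These pairs form disjoint paths, so they contain a set $P_l$ of $m/16$ disjoint pairs. This set depends only on the radii.

The vectors $V=U_i-U_{i+l}$, for $(i,i+l)\in P_l$, are i.i.d. For a unit vector $u$ we have $E(u\cdot V)^2=2/p$ and $E(u\cdot V)^4\le12/p^2$. Symmetry and the Paley–Zygmund inequality give

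$$P(u\cdot V\ge p^{-1/2})\ge1/24 .$$

For $N$ i.i.d. vectors in $\mathbb R^p$, the uniform deviation of the empirical measure over halfspaces exceeds $C\sqrt{p/N}+t$ with probability at most $e^{-2Nt^2}$. This is the Vapnik–Chervonenkis bound combined with the bounded differences inequality (Boucheron, Lugosi and Massart, 2013). Take a union bound over $l$. With probability at least $1-e^{-cm}$, for every $l$ and $u$, at least $m/768$ pairs in $P_l$ satisfy $u\cdot V\ge p^{-1/2}$.

Take $u=\theta/\|\theta\|$. If $l\le m\tau/(16w)$, each such pair has

$$z_{i+l}-z_i\ge\tau-8lw/m\ge\tau/2 .$$

Therefore (A.2) is at least

$$\frac\tau{1536}\Big\lfloor\min\Big(\frac m4,\frac{m\tau}{16w}\Big)\Big\rfloor .$$

This proves (A.1) if $m\tau\ge16w$. Otherwise $m\tau^2/w\le256w/m$, and the right side of (A.1) is non-positive once $c\le1/256$. $\square$

**Lemma A.3** *Let $n\ge C$. With probability at least $1-e^{-cn}$, we have $\hat s\le2r_{\lceil n/4\rceil}$ and, for all $\theta$,*

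$$A_*(\theta)-A_*(0)+\theta\cdot T_*\ge\frac{cn\|\theta\|^2}{\hat s+\|\theta\|}. \tag{A.3}$$

**Proof.** Let $\alpha=\pi/4000$. Call a pair $(i,j)$ close if the lines spanned by $U_i$ and $U_j$ make an angle less than $2\alpha$. This angle has a non-decreasing density on $[0,\pi/2]$, so a pair is close with probability at most $1/1000$. By the inequality of Hoeffding (1963) for U-statistics, the proportion of close pairs is at most $1/500$ with probability at least $1-e^{-cn}$. We work on this event.

Any $3n/4$ indices account for more than 55% of all pairs. Applied to the innermost observations, this gives $\hat s\le2r_{\lceil n/4\rceil}$. Applied to the outermost ones, it gives $\hat s\ge s\sin2\alpha$, where $s=r_{\lceil3n/4\rceil}$.

The lines that make an angle less than $\alpha$ with $\theta$ are pairwise close, so there are at most $n/8$ of them. Hence at least $n/8$ indices have $r_i\le s$ and angle at least $\alpha$. For each of these,

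$$\|X_i-\theta\|-z_i=\frac{\|\theta\|^2-(\theta\cdot U_i)^2}{\|X_i-\theta\|+z_i}\ge\frac{\|\theta\|^2\sin^2\alpha}{2(s+\|\theta\|)} .$$

The remaining terms are non-negative, and (A.3) follows. $\square$

**Proof of Theorem 2.1.** *Step 1: the widths at the true centre.* For $m\in\mathcal M_L$, let $v_m$ be (2.1) with each minimum replaced by the value at $0$. It depends only on the radii.

The vector $2(b^{2m}-b^m)/(3m)$ is a triangular probability distribution with corners $m$, $2m$ and $4m$. Denote its distribution function by $F_m$. Summation by parts gives

$$v_m=\sum_j\{F_m(j)-F_{2m}(j)\}(r_j-r_{j+1}).$$

Direct summation gives

$$F_m(5m/4)\ge\tfrac1{48},\quad F_m(2m)\ge\tfrac13,\quad F_m(3m)\ge\tfrac56,\quad F_m(4m)=1,$$

$$F_{2m}(2m)=0,\quad F_{2m}(3m)\le\tfrac16,\quad F_{2m}(4m)\le\tfrac12,\quad F_{2m}(7m)\le\tfrac{47}{48}.$$

Thus $F_m-F_{2m}$ lies in $[0,1]$, vanishes outside $(m,8m)$, and is at least $1/48$ on $[5m/4,7m]$. Consequently,

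$$(w_m+w_{2m}+w_{4m})/48\le v_m\le r_m-r_{8m}. \tag{A.4}$$

*Step 2: the event.* Let $b=\sum_{m\in\mathcal M_L}b^m/v_m$, which is also a function of the radii. We have $b^m\cdot b^{m'}\le2\min(m,m')$, and $\sum_{m'}\min(m,m')/\sqrt{mm'}\le C$. Hence

$$\|b\|^2\le C\sum_{m\in\mathcal M_L} m/v_m^2 .$$

Let $\mathcal E_L$ be the event that

$$\|T_*\|\le5\sqrt{nL/p},\qquad\Big\|\sum_ib_iU_i\Big\|\le5\|b\|\sqrt{L/p},$$

and that, for every power of two $m\in[KL,n/2]$, (A.1) holds and

$$\|T_m\|\le5\big(2m\sqrt{Lm}/p\big)^{1/2}. \tag{A.5}$$

By Lemmas A.1 and A.2, for $K$ large,

$$P(\mathcal E_L^c)\le2e^{-L}+\sum_m\big(e^{-cm}+e^{-\sqrt{Lm}}\big)\le4e^{-L}.$$

In Steps 3 and 4 we work on $\mathcal E_L$ and on the event of Lemma A.3.

*Step 3: accuracy of the scores.* By (A.1) and (A.5),

$$A_m(\theta)-A_m(0)\ge cm\min(\tau^2/w_m,\tau)-Cm(L/m)^{1/4}\tau-w_m/m .$$

For $K$ large, $C(L/m)^{1/4}\le c$. Minimizing over $\tau$ then yields

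$$0\le A_m(0)-\min A_m\le Cw_m\sqrt{Lm}.$$

By (A.4), it follows that for $m\in\mathcal M_L$ and $K$ large,

$$|\hat v_m-v_m|\le Cv_m\sqrt{L/m}\le v_m/2. \tag{A.6}$$

Together with (A.4) and Lemma A.3, this proves (2.6).

The geometric decay in (A.6) allows the scores to be estimated from the same sample. By (A.5) and the Cauchy–Schwarz inequality,

$$\sum_{m\in\mathcal M_L}\Big|\frac1{\hat v_m}-\frac1{v_m}\Big|\,\|T_m\|\le C\sqrt{\frac Lp}\sum_{m\in\mathcal M_L}\frac{\sqrt m}{v_m}\Big(\frac Lm\Big)^{1/4}\le C\sqrt{\frac{L\hat W_L}p}.$$

Combining this with Step 2 gives

$$\Big\|\frac p{\hat s}T_*+\sum_{m\in\mathcal M_L}\frac{T_m}{\hat v_m}\Big\|\le C\sqrt{L\hat W_L/p}. \tag{A.7}$$

*Step 4: convexity.* Let $\|\theta\|=\hat t_L$, so that $\tau^2=KL/\hat W_L$. Since $m\ge KL$ and $np\ge KL$, we have $\tau\le\hat v_m$ for all $m\in\mathcal M_L$, and $\|\theta\|\le\hat s$. Apply (A.1) with $w=96\hat v_m$, which is at least $w_m$ by (A.4) and (A.6). With (A.3) and (A.7), we obtain

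$$S_L(\theta)-S_L(0)\ge c\hat W_L\tau^2-C\tau\sqrt{L\hat W_L}-\sum_{m\in\mathcal M_L}\frac{96}m\ge(cK-C\sqrt K)L-1 .$$

Fix $K$ so large that the earlier requirements hold and the right side is positive. Convexity then gives $\|\hat\mu_L\|\le\hat t_L$.

*Step 5: selection.* With probability at least $1-8e^{-L}-e^{-cn}$, the event of Lemma A.3 and all $\mathcal E_{L'}$ with $L'\ge L$ occur. Then $\hat L\le L$, and

$$\|\hat\mu\|\le\|\hat\mu_{\hat L}-\hat\mu_L\|+\hat t_L\le3\hat t_L.\qquad\square$$

From now on $K$ is fixed and (ii) holds. Write $q=q_{1/2}$. The density $g$ is log-concave, so its hazard rate $\lambda=g/(1-G)$ is non-decreasing. In particular, $1-G(jq)\le2^{-j}$ for $j\ge1$. Hence

$$q_{1/8}\le3q,\qquad E\|e_1\|^4\le Cq^4. \tag{A.8}$$

Let $\nu$ be the image of the measure $|\nabla f|$ under $x\mapsto\|x\|$. It has density $\rho'g$, together with a possible atom at the end of the support. Integration by parts gives $\nu(q_u,\infty)=u\bar h(u)$. Put $h(u)=\rho'(q_u)$ and

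$$J(\varepsilon)=\int_0^1\bar h\{\max(u,\varepsilon)\}^2\,du,$$

with $J(\varepsilon)=J(1)$ for $\varepsilon>1$.

**Lemma A.4** *Under (ii), the following hold.*

*(a) $h\le\bar h$, the function $\bar h$ is non-increasing, and $u\bar h(u)$ is non-decreasing.*

*(b) $\lambda(q_u)\le\bar h(u)$ for all $u$, and $\bar h(u)\le\lambda(q_u)+p/q$ for $u\le1/2$. Also,*

$$(p-1)/(2q)\le\bar h(1)\le\bar h(1/2)\le2p/q .$$

*(c) $pI\le J\le4pI$. For $a\ge1$,*

$$a^{-2}J(\varepsilon)\le J(a\varepsilon)\le J(\varepsilon),\qquad \tfrac12R(\varepsilon)\le R(a\varepsilon)\le2a^{3/2}R(\varepsilon).$$

**Proof.** The function $h$ is non-negative and non-increasing, and $u\bar h(u)$ equals $\int_0^uh$ plus the mass of the atom. This gives (a).

The first two claims of (b) follow from (3.1). Next, $\bar h(1)=(p-1)E\|e_1\|^{-1}\ge(p-1)/(2q)$. Since $f$ is radially non-increasing, $g(q)\le pG(q)/q$, and so $\lambda(q)\le p/q$. This completes (b).

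For (c), let $\varepsilon\le1$, and let $h_\varepsilon$ equal $\bar h(\varepsilon)$ on $(0,\varepsilon]$ and $h$ on $(\varepsilon,1]$. Then $pI(\varepsilon)=\int_0^1h_\varepsilon^2$, and

$$\frac1u\int_0^uh_\varepsilon=\bar h\{\max(u,\varepsilon)\}\ge h_\varepsilon(u).$$

Hardy's inequality, $\int_0^1(u^{-1}\int_0^u\phi)^2du\le4\int_0^1\phi^2$, gives the first claim. The remaining claims follow from it and (a). $\square$

**Proof of Theorem 3.1.** Let $n\ge K$ and $L\in\mathcal L$. By Chernoff's bound for binomial variables, with probability at least $1-e^{-L}-e^{-cn}$ we have $r_{\lceil n/4\rceil}\le q_{1/8}$ and

$$r_m\le q_{m/(2n)},\qquad r_{8m}\ge q_{16m/n}$$

for all $m\in\mathcal M_L$ with $m\le n/32$.

Put $u=16m/n$. Monotonicity of $\lambda$ gives $r_m-r_{8m}\le(\log32)/\lambda(q_u)$. Hence

$$\frac m{(r_m-r_{8m})^2}\ge cn\int_u^{2u}\lambda(q_t)^2\,dt .$$

Let $\eta=32KL/n$. If $\eta<1/4$, the intervals $[u,2u]$ cover $[\eta,1/2]$. By (A.8) and Lemma A.4(b), the right side of (2.6) is then at least

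$$cn\Big\{\frac{p^2}{q^2}+\int_\eta^{1/2}\bar h^2\Big\}\ge cnJ(\eta).$$

The last step uses $\eta\bar h(\eta)^2\le4\int_\eta^{2\eta}\bar h^2$. If $\eta\ge1/4$, then $J(\eta)\le Cp^2/q^2$, and the first term of (2.6) alone gives the same bound.

Lemma A.4(c) and Theorem 2.1 now show that, with probability at least $1-9e^{-L}-2e^{-cn}$,

$$\text{(2.5) holds and }\ \hat t_L\le CR(L/n). \tag{A.9}$$

Choose $L$ as in Corollary 3.3. If the constant in the condition $\delta\ge e^{-cn}$ is small enough, then $n\ge K$, this $L$ exists, and the exceptional probability is at most $\delta$. Since $L\le Cn\varepsilon_\delta$, the quantile bound follows.

For the mean squared error, write $R=R(p/n)$ and $\Delta=\|\hat\mu-\mu\|$. By (A.9) and Lemma A.4(c),

$$P(\Delta^2>C\,8^jR^2)\le9e^{-2^j}+2e^{-cn},\qquad0\le j\le j_*,$$

where $n/(2K)<2^{j_*}\le n/K$. Summing over $j$ shows that the event $\{\Delta^2\le C8^{j_*}R^2\}$ contributes at most $CR^2$ to $E\Delta^2$. Its complement has probability at most $Ce^{-cn}$.

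Projection onto the convex hull of the data decreases all distances. So $\hat\mu$ lies in this hull, and $\Delta\le r_1$. By (A.8) and the Cauchy–Schwarz inequality, the complement contributes at most $C\sqrt n\,e^{-cn}q^2$.

Finally, Lemma A.4 gives $J(p/n)\le n^2J(1)\le4n^2p^2/q^2$, so that $q^2\le4n^3R^2$. Hence $E\Delta^2\le CR^2$. For $n<K$, the bound $E\Delta^2\le Er_1^2\le Cq^2$ suffices. $\square$

**Proof of Theorem 3.2.** *Step 1: an envelope with bounded score.* Let $0<\varepsilon\le1/2$ and $\Lambda=\bar h(\varepsilon)$. Define $\tilde\rho$ by

$$\tilde\rho(0)=\rho(0),\qquad\tilde\rho'=\min(\rho',3\Lambda),$$

with $\rho'=\infty$ outside the support. Then $\tilde f(x)=e^{-\tilde\rho(\|x\|)}\ge f(x)$. Let $\tilde g$ be the corresponding radial density, which is not normalized.

By Lemma A.4(a), $\tilde\rho=\rho$ up to some point $Q\ge q_\varepsilon$, and $\tilde\rho'=3\Lambda$ thereafter. Suppose $Q<\infty$. Since $g(r)\le\nu(r,\infty)\le\varepsilon\Lambda$ for $r\ge q_\varepsilon$ in the interior of the support, we have $\tilde g(Q)\le\varepsilon\Lambda$. For $r>Q$, Lemma A.4(b) gives

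$$(\log\tilde g)'\le(p-1)/q-3\Lambda\le-\Lambda .$$

So $\tilde g$ has mass at most $\varepsilon$ beyond $Q$. Whether or not $Q$ is finite, we obtain

$$\int\tilde f\le1+\varepsilon,\qquad\int(\tilde\rho')^2\,\tilde g\le18pI(\varepsilon). \tag{A.10}$$

*Step 2: the effect of the dimension.* Take $\varepsilon=\min(p/n,1/2)$ and $\sigma^2=p/\{nJ(\varepsilon)\}$. By Lemma A.4(c), $p\sigma^2\ge R(p/n)^2/16$. Put

$$\psi(r)=\bar h[\max\{1-G(r),\varepsilon\}].$$

By Lemma A.4(a), $\psi$ is non-decreasing, and

$$\tilde\rho'\le3\psi,\qquad\psi(q)\le2\psi(0),\qquad\int\psi\,d\nu\le J(\varepsilon).$$

For $r<r'\le q_\varepsilon$, we also have

$$\frac{\psi(r')}{\psi(r)}\le\frac{1-G(r)}{1-G(r')}\le e^{\Lambda(r'-r)},$$

because $\lambda\le\Lambda$ on this range. Thus $\log\psi$ is $\Lambda$-Lipschitz.

Let $Z$ be standard normal in $\mathbb R^p$. We claim that

$$E\psi(\|x+\sqrt tZ\|)\le C\psi(\|x\|),\qquad0\le t\le\sigma^2. \tag{A.11}$$

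If $\varepsilon=1/2$, this holds because $\psi\le2\psi(0)$. Otherwise $\varepsilon=p/n$, and $J(\varepsilon)\ge\varepsilon\Lambda^2$ gives $\sigma\Lambda\le1$. Put $Y=\|x+\sqrt tZ\|$ and $r=\max(\|x\|,q)$. Since $p/q\le4\Lambda$,

$$EY\le r+p\sigma^2/(2q)\le r+2\Lambda\sigma^2 .$$

Gaussian concentration gives $Ee^{\Lambda(Y-EY)}\le e^{\Lambda^2\sigma^2/2}$. Hence

$$E\psi(Y)\le\psi(r)\{1+Ee^{\Lambda(Y-r)}\}\le2(1+e^{5/2})\psi(\|x\|),$$

which proves (A.11).

Let $V(x)=\tilde\rho(\|x\|)$, a Lipschitz function, and let $f_t$ be the density of $e_1+\sqrt tZ$. The function $|\nabla f_t|$ is bounded by the convolution of $|\nabla f|$ with the normal density. The heat equation and (A.11) give

$$\frac d{dt}EV(e_1+\sqrt tZ)=-\frac12\int\nabla V\cdot\nabla f_t\le C\int\psi\,d\nu\le CJ(\varepsilon). \tag{A.12}$$

Let $P$ be the joint law of $\mu=\sigma Z$ and the sample. Under a second law $P_0$, let $\mu$ have the same distribution, and let the sample be independent of $\mu$ and i.i.d. with density $\tilde f/\int\tilde f$. Using $f\le\tilde f$, (A.10) and (A.12),

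$$\mathrm{KL}(P\,\|\,P_0)\le n\{EV(e_1+\sigma Z)-EV(e_1)+\varepsilon\}\le Cp .$$

Consider the event $H=\{\|T-\mu\|\le a\sqrt p\,\sigma\}$. Bounding the normal density by its maximum gives $P_0(H)\le(ea^2)^{p/2}$. The data processing inequality gives

$$P(H)\log\{1/P_0(H)\}\le\mathrm{KL}(P\,\|\,P_0)+\log2 .$$

So $P(H)\le1/2$ for a small universal $a$. Therefore

$$\sup_\mu P\{\|T-\mu\|\ge cR(p/n)\}\ge1/2 .$$

This proves the bound on the mean squared error. By Lemma A.4(c), it also proves the quantile bound when $\ell=\log(1/\delta)\le2p$.

*Step 3: the effect of the confidence level.* Let $2p<\ell\le n$. Apply Step 1 with $\varepsilon=\ell/(100n)$, and take $\theta$ with $\|\theta\|=R(\varepsilon)$. By (A.10) and spherical symmetry,

$$\big\|\sqrt f-\sqrt{f(\cdot-\theta)}\big\|_2\le2\big\|\tilde f^{1/2}-f^{1/2}\big\|_2+\big\|\theta\cdot\nabla\tilde f^{1/2}\big\|_2\le2\sqrt\varepsilon+\sqrt{4.5\,\varepsilon}\le5\sqrt\varepsilon .$$

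The Hellinger affinity for one observation is thus at least $1-12.5\varepsilon\ge e^{-25\varepsilon}$. By Le Cam's inequality, the two error probabilities of any test between $\mu=0$ and $\mu=\theta$ sum to at least $\frac12e^{-50n\varepsilon}=\frac12\sqrt\delta$.

For one of these two locations, therefore, $\|T-\mu\|\ge\|\theta\|/2$ with probability at least $\sqrt\delta/4$. This exceeds $\delta$ because $\ell>4$. Finally, $R(\varepsilon)\ge cR(\varepsilon_\delta)$ by Lemma A.4(c). $\square$

**Proof of Corollary 3.3.** Coverage follows from Theorem 2.1, and the bound on the radius from (A.9). For the converse, apply Theorem 3.2 to the centre of the ball. $\square$

**Proof of Proposition 4.1.** Reflection in the affine hull of the data fixes the data, so an equivariant estimator lies in that hull. Let $\Gamma=(e_i\cdot e_j)$. The squared error is then at least

$$\min_{\sum_i y_i=1}y^T\Gamma y\ge\lambda_{\min}(\Gamma)/n .$$

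We have $E\Gamma=(p/3)\mathbf I_n$, and each entry of $\Gamma$ has variance at most $p/9$. Markov's inequality for the squared Frobenius norm gives

$$P\{\lambda_{\min}(\Gamma)<p/6\}\le4n^2/p\le1/2 .$$

This proves the lower bound. The second statement is the usual variance formula for the uniform midrange. $\square$
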